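# Density estimation on manifolds: the effect of the codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at one point, a $\beta$-Hölder density supported by an unknown $\alpha$-Hölder submanifold of dimension $d$ in $\mathbb R^D$. We show that the minimax exponent can depend on $D$, even without noise. Let $\alpha>4$, and let $d$ and $\beta$ be large. When $4\le D-d\le (d-24)/7$, the minimax rate is exactly $n^{-(\alpha+2)/d}$. It remains polynomially faster than $n^{-(\alpha+1)/d}$ for every $D<2d$, and this fails for every $D>2d$. The difference comes from isometric deformations that make the support slide along itself between the observations.

## Introduction

**The problem.** We observe independent points $X_1,\dots,X_n$ on an unknown $d$-dimensional submanifold of $\mathbb R^D$, and we want their density at a point $x_0$ of the support. The manifold assumption is made so that rates involve $d$ instead of $D$. We ask whether it achieves this: *for fixed intrinsic dimension and regularities, is the minimax exponent the same in all ambient dimensions?*

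**Earlier work.** In the model of [Berenfeld and Hoffmann, 2021], with the notation of [Berenfeld, 2020], a kernel estimator has risk at most of order

$$n^{-\frac{\beta}{2\beta+d}\wedge\frac{\alpha-1}{2(\alpha-1)+d}}.\tag{1}$$

This is optimal for $\beta\le\alpha-1$. The article settles $d=1$ and leaves the case $\beta>\alpha-1$, $d\geq2$ open. The talk also announces a lower bound with exponent $\frac{\beta}{2\beta+d}\wedge\frac{2\alpha-2}{d}$, which we do not use.

Minimax rates are also known for the support and its derivatives [Genovese et al., 2012, Aamari and Levrard, 2019], and for the distribution in Wasserstein or adversarial loss [Divol, 2022, Tang and Yang, 2023]. None of these exponents involves $D$.

Geometers, on the other hand, know that low codimension forces rigidity. See [Dajczer and Rodríguez, 1990] for nondegenerate second fundamental forms, and [Venkataramani et al., 2000] for flat discs in dimension $D<2d$. We need a quantitative rigidity that holds without any nondegeneracy assumption.

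**Contribution.** The answer to the question is negative. In the parameter ranges specified below, we

- find the exact rate in low codimension, with no logarithmic loss;
- locate a transition at $D=2d$;
- improve both of the bounds above when the density is smooth.

Section 1 defines the model, Section 2 states the results, and Section 3 lists what remains open. The proofs are in the appendices.

## 1. The statistical model

Fix $\rho>0$. For a map $g$ on a closed submanifold $M$, let $|g|_\beta$ be the supremum over $x\in M$ of the $(\beta-\ell)$-Hölder seminorm of $\nabla^\ell(g\circ\exp_x)$ on $B(0,\rho)$, where $\ell=\lceil\beta\rceil-1$. We write $|M|_\alpha$ for the corresponding coefficient of the inclusion $M\to\mathbb R^D$.

**Definition 1.** The model $\Sigma^d_{\alpha,\beta}(D)$ consists of the laws $P$ on $\mathbb R^D$ that satisfy the following conditions.

- *Support.* The support $M$ is a smooth, compact, connected $d$-submanifold without boundary. It contains $x_0$, has reach at least $\tau$, and satisfies $|M|_\alpha\le A$.
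- *Density.* The density $f$ with respect to the volume measure satisfies $0<f_{\min}\le f\le f_{\max}$ and $|f|_\beta\le B$.

For $p\ge1$, the minimax risk is

$$R_n(D)=\inf_{\hat f}\ \sup_{P\in\Sigma^d_{\alpha,\beta}(D)}\mathbb E_{P^{\otimes n}}\big[|\hat f-f_P(x_0)|^p\big]^{1/p}.$$

Constants may depend on $p$ and on all the parameters of the model, including $D$. Inequalities are for $n$ large enough. We put

$$q=D-d,\qquad r=\frac{\beta}{2\beta+d}\wedge\frac{\alpha+2}{d},\qquad \gamma(k)=\frac{(\alpha-2)k}{2\alpha+d-k}.$$

## 2. Main results

### Upper bounds

The upper bounds assume

$$\alpha>4,\qquad d\ge\max(4\alpha+8,\,31).\tag{H1}$$

The effect we study requires a large $d$ in any case, since $(\alpha+1)/d<\beta/(2\beta+d)$ forces $d>2\alpha+2$.

**Theorem 1** (Low codimension). *Assume (H1) and $1\le q\le(d-24)/7$. Put $\gamma=\gamma(d-2q-1)$ and assume*

$$\frac{\alpha+1}{d}+(\gamma-3)\Big(\frac1d-\frac r\beta\Big)>r.\tag{H2}$$

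*Then $R_n(D)\lesssim n^{-r}$.*

Here $\gamma>(10q+46)/(2q+9)>5$, and $1/d-r/\beta\ge2r/d$. Therefore (H2) holds in each of the following cases:

- $r\le(\alpha+1)/d$;
- $\beta\ge2\alpha+4$, because then $1/d-r/\beta\ge1/(2d)$;
- $\gamma>3+d/(2\alpha+4)$, because $(\alpha+1)/d\ge r(\alpha+1)/(\alpha+2)$.

The last case covers **every** $\beta$ when $q\le\alpha^2-\alpha-5$ and $d$ is large.

**Theorem 2** (Ambient dimension below $2d$). *Assume (H1) and $\frac{\alpha+1}d<\frac{\beta}{2\beta+d}$. If $D\le2d-1$, there is $c_*>0$ such that*

$$R_n(D)\lesssim n^{-\frac{\alpha+1}{d}-c_*}.$$

*For arbitrary $D$, the bound holds with $c_*=0$.*

### Lower bounds

The usual two-point argument on a fixed sphere gives $R_n(D)\gtrsim n^{-\beta/(2\beta+d)}$ [Berenfeld and Hoffmann, 2021, Theorem 3.2]. Not knowing the support adds three obstructions.

**Theorem 3.** *Let $\alpha>2$, $\beta>0$ and $d\ge2$, and let $f_{\min}$ be small enough.*

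1. *If $D\ge d+4$, then $R_n(D)\gtrsim n^{-(\alpha+2)/d}$.*
2. *If $d+4\le D\le2d+2$, then $R_n(D)\gtrsim n^{-2(\alpha+1)/(D-3)}$.*
3. *If $D\ge2d+1$, or if $D=2d$ and $\alpha\vee\beta\le2\alpha-3$, then $R_n(D)\gtrsim n^{-(\alpha+1)/d}$.*

### The role of the ambient dimension

**Corollary 1.** *Assume (H1), and let $f_{\min}$ be small enough.*

1. *If $4\le q\le(d-24)/7$ and (H2) holds, then*
$$R_n(D)\asymp n^{-\frac{\beta}{2\beta+d}\wedge\frac{\alpha+2}{d}}.$$
2. *Suppose that $\frac{\alpha+1}d<\frac\beta{2\beta+d}$, and that $D\ne2d$ or $\beta\le2\alpha-3$. Then $R_n(D)\asymp n^{-(\alpha+1)/d}$ if and only if $D\ge2d$.*

For example, take $\alpha=5$, $\beta=14$ and $d=52$. The exponent in (1) is $1/15$ for all $D$, whereas the theorems give:

| Ambient dimension | Minimax exponent |
|---|---|
| $53\le D\le55$ | at least $7/52$ |
| $D=56$ | exactly $7/52$ |
| $93\le D\le103$ | strictly between $6/52$ and $7/52$ |
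| $D\ge105$ | exactly $6/52$ |

### Where the exponents come from

The sample leaves a gap of diameter $\varepsilon=n^{-1/d}$ around $x_0$. An isometric deformation inside this gap is invisible and preserves the smoothness of the density, but it changes which point of the manifold sits at $x_0$.

In high codimension, the manifold can slide in this way by $\varepsilon^{\alpha+1}$. In codimension four, we make it slide by $\varepsilon^{\alpha+2}$. In low codimension, the second fundamental form is a multiple of the metric on many orthogonal planes. Averaging along these planes removes the sliding of order $\varepsilon^{\alpha+1}$.

Several tools in the proofs are classical:

- Monte Carlo integration of an interpolation residual [Bakhvalov, 1959];
- local sampling inequalities that avoid logarithms, as in [Krieg and Sonnleitner, 2020];
- complex zeros of the second fundamental form, familiar from the lemma of [Otsuki, 1953];
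- changing the sign of an infinitesimal bending to obtain an isometric pair [Spivak, 1979], and absorbing a metric defect in additional coordinates [Nash, 1956].

## 3. Conclusion

- The parameters $(d,\alpha,\beta)$ do not determine the minimax exponent.
- For smooth densities, the geometric term is $n^{-(\alpha+2)/d}$ in low codimension. It deteriorates to $n^{-(\alpha+1)/d}$ only from $D=2d$ on.
- We do not determine the geometric term for $q\le3$ or for intermediate codimensions. We do not treat $\alpha\le4$, and the numerical constants in the assumptions are not optimised.
- Our estimators use the parameters of the model, and we make no claim about their computational cost.

## Appendix A. Proofs of the upper bounds

### A.1 Conventions

For $\beta\le\alpha-1$ the bound (1) suffices, so let $\beta>\alpha-1$. Set $x_0=0$ and $\varepsilon=n^{-1/d}$. Up to constants, we may use three independent blocks of $n$ observations.

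Let $\Omega$ be the event that the first block is $c_1$-dense in $M\cap B(0,1)$, for a small constant $c_1$. Since $P(B(y,s))\gtrsim s^d$ for $y\in M$ and $s\le1$, we have $\mathbb P(\Omega^c)\lesssim e^{-cn}$. The final estimator is truncated to $[0,f_{\max}]$, so $\Omega^c$ is negligible.

We write $\xi\preceq t$ if $\mathbb E[|\xi|^p1_\Omega]^{1/p}\lesssim t$ for every $p$, uniformly over the model. Such bounds can be added and multiplied. A quantity is *estimable at rate $t$* if its difference with some statistic is $\preceq t$. All finite-dimensional choices below are made measurably.

Until the end of A.5, fix $k\le d$ such that $\gamma=\gamma(k)>5$ and (H2) holds. Put

$$h=n^{-r/\beta}\wedge\varepsilon^{1/2},\qquad \mathbb L=\{2^{-i}h:i\ge0\},\qquad\lambda_L=\log(2+L/\varepsilon).$$

Checking the two possible values of $h$ gives, for every $C$,

$$h^\beta+(nh^d)^{-1/2}+\varepsilon^{\alpha+2}+\big(\varepsilon^{2\alpha-2}+\varepsilon^{\alpha+1}(\varepsilon/h)^{\gamma-3}\big)\log^Cn\lesssim n^{-r}.\tag{2}$$

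In particular, $h/\varepsilon$ is a positive power of $n$.

### A.2 A pilot estimator of the support

Fix a countable family of admissible supports that is dense for the Hausdorff distance. Let $\hat M$ be its first member passing within $\varepsilon^\alpha$ of every point of the first block. Choose coordinates in which $T_0\hat M=\mathbb R^d\times\{0\}$.

On $\Omega$, the angle between $T_0M$ and $T_0\hat M$ is $O(\sqrt{c_1})$. Indeed, let $v\in T_0M$ be a unit vector and let $t=\sqrt{c_1}$. The point $\exp_0(tv)=tv+O(t^2)$ is within $2c_1$ of $\hat M$, hence within $O(c_1)$ of $T_0\hat M$.

By the reach condition and the inverse function theorem, in a cylinder of fixed radius $c_0$ both $M$ and $\hat M$ are graphs. The graph maps $\Phi,\hat\Phi:B(0,c_0)\to\mathbb R^q$ have bounded $\alpha$-Hölder norms, and $\nabla\hat\Phi(0)=0$. We read $f$ in this chart, write $J,\hat J$ for the volume elements, and set

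$$u=\Phi-\hat\Phi,\qquad \pi=fJ.$$

Given the first block, a later observation in the cylinder has the form $(Y,\Phi(Y))$, where $Y$ has sub-density $\pi$. The residual $u(Y)$ is then observed.

**Lemma 1.** *For $L\le c_0/4$ and $j\le2$, we have $\sup_{|x|\le L}|\nabla^ju|\preceq(\varepsilon\lambda_L)^{\alpha-j}$.*

*Proof.* Let $\varepsilon\le s\le c$. Outside an event of probability $\lesssim(1+L/s)^de^{-cns^d}$, the first block is $s$-dense in $M\cap B(0,2L+2Cs)$. At the projections of these points, $|u|\lesssim\varepsilon^\alpha$.

For $|x|\le L$, the Taylor polynomial of $u$ at $x$ is therefore $O(s^\alpha)$ on a $2s$-dense subset of $B(x,Cs)$. For $C$ large, Markov's inequality for polynomials shows that it is $O(s^\alpha)$ on the whole ball, and then that $|\nabla^ju(x)|\lesssim s^{\alpha-j}$. For $s>c$ this bound is trivial. Integrating the tail in $s$ proves the lemma. ∎

The function $\pi$ has bounded $(\alpha-1)$-Hölder norm. Estimate it from the second block with a smooth high-order kernel and bandwidth $\varepsilon^{5/6}$. For the $j$-th derivative, the bias is $O(\varepsilon^{5(\alpha-1-j)/6})$ and the uniform deviation is $\preceq\varepsilon^{d/12-5j/6}\log n$.

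Compose this estimator with a smooth function that is at least $f_{\min}/2$ and equals the identity on $[f_{\min},\infty)$. Call the result $\hat\pi$, and put $\tilde u=u(\pi/\hat\pi-1)$. By (H1) and Lemma 1, for some $c>0$ and all $j\le2$,

$$\sup|\nabla^j(\hat\pi-\pi)|\preceq\varepsilon^{5/2+c-j},\qquad\sup|\nabla^j\tilde u|\preceq\varepsilon^{\alpha+5/2-j},\tag{3}$$

where the suprema are over $B(0,c_0/4)$.

### A.3 Integrals of the residual

Let $\psi$ be supported in $B(0,L)$ and determined by the first two blocks. Define

$$\mathbb I_n(\psi)=\frac1n\sum \frac{u(Y)\cdot\psi(Y)}{\hat\pi(Y)},$$

where the sum is over the points of the third block that fall in the cylinder. If $n^{-1/2}\|\psi\|_2+n^{-1}\|\psi\|_\infty\preceq t$, then Bernstein's inequality, applied conditionally, gives

$$\mathbb I_n(\psi)-\int u\cdot\psi-\int\tilde u\cdot\psi\ \preceq\ (\varepsilon\lambda_L)^\alpha\,t.\tag{4}$$

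We also need singular weights. An *$L$-atom* is a scalar or tensor-valued measure $\omega$, determined by the first two blocks, such that

$$\operatorname{supp}\omega\subset B(0,CL),\qquad|\omega|(B(x,s))\le C(s/L)^k\quad\text{for all }x,s.$$

The normalised Lebesgue measure on a centred disc of radius $L$ and dimension at least $k$ is an $L$-atom.

**Lemma 2.** *Let $\omega$ be an $L$-atom with $L\le h$, and let $j\in\{1,2\}$. If $L\le\varepsilon$, then $L^j\int\nabla^ju\,d\omega\preceq\varepsilon^\alpha$. If $L>\varepsilon$, this quantity is estimable at rate*

$$(\varepsilon\lambda_L)^\alpha(L/\varepsilon)^{2-\gamma}+L^2\varepsilon^{\alpha+1/2}.$$

*Proof.* The first claim follows from Lemma 1. For the second, put

$$\sigma=\varepsilon(\varepsilon/L)^{k/(2\alpha+d-k)},\qquad v=\sigma^{d-k}L^k,$$

so that $nv=(\varepsilon/\sigma)^{2\alpha}\ge1$.

Let $\phi_\sigma$ be a smooth, compactly supported kernel of order greater than $\alpha$, at scale $\sigma$. Replacing $\nabla^ju$ by $\phi_\sigma*\nabla^ju$ changes the integral by $O(\sigma^{\alpha-j})$. The new integral equals $\int u\cdot\psi$, with $\|\psi\|_1\lesssim\sigma^{-j}$ and $\|\psi\|_\infty\lesssim\sigma^{-j}/v$.

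The right side of (4) is then of order $\lambda_L^\alpha\sigma^{\alpha-j}$. By (3),

$$\int\tilde u\cdot\psi=\int\phi_\sigma*\nabla^j\tilde u\,d\omega\preceq\varepsilon^{\alpha+5/2-j}.$$

Multiply by $L^j$, and use $L^j\sigma^{\alpha-j}\le L^2\sigma^{\alpha-2}=\varepsilon^\alpha(L/\varepsilon)^{2-\gamma}$. ∎

### A.4 An integral equation for the density

In the chart, $f$ need not have a bounded $\beta$-Hölder norm. We use its derivatives along geodesics instead.

Let $\ell=\lceil\beta\rceil-1\ge3$. For $i\le\ell$, let $F_i(x)$ be the symmetric $i$-linear form whose diagonal value $F_i(x)[v]$ is the $i$-th derivative of $f$ along the geodesic with initial data $(x,v)$. These forms are bounded, by interpolation. Write $F=(F_0,\dots,F_\ell)$.

For a field $\Upsilon$ of symmetric bilinear maps $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, put $(\Upsilon\cdot F_j)[v]=jF_j(\Upsilon(v,v),v,\dots,v)$. Let $\Gamma$ denote the Christoffel symbols of $M$. The geodesic equation gives

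$$\partial_v(F_j[v])=F_{j+1}[v]+(\Gamma\cdot F_j)[v]\quad(j<\ell),\qquad\text{in particular}\quad\nabla^2f=F_2+\Gamma\cdot F_1.\tag{5}$$

We use the norm $\|G\|=\max_ih^i\sup_{B(0,Ch)}|G_i|$. Each operator below reads its argument on a ball whose radius is larger by $h$. We compose boundedly many of them and adjust $C$ without comment.

**Lemma 3.** *We have $\|F-\mathcal Kf-\mathcal S_\Gamma F\|\lesssim h^\beta$, where*

$$(\mathcal Kf)_i(x)=h^{-d-i}\!\int K_i(y/h)f(x+y)\,dy,\qquad(\mathcal S_\Upsilon G)_i(x)=\sum_{1\le j<\ell}\int S_{ij}(y)(\Upsilon\cdot G_j)(x+y)\,dy.$$

*The kernels are known. Each $K_i$ is smooth and supported in the unit ball. Moreover $|S_{ij}(y)|\lesssim h^{j-i}|y|^{1-d}1_{|y|\le h}$, and $S_{ij}$ vanishes on $B(0,h/2)$ when $j<i$.*

*Proof.* Let $|v|=1$. The short geodesic from $x$ to $x+tv$, parametrised by $[0,t]$, has velocity $v+O(t)$. The Hölder condition along it gives

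$$F_\ell(x+tv)[v]=F_\ell(x)[v]+O(t^{\beta-\ell}).$$

Differentiate $t\mapsto\sum_{j<\ell}(s-t)^jF_j(x+tv)[v]/j!$ using (5), and integrate over $[0,s]$. This yields

$$f(x+sv)=\sum_{j\le\ell}\frac{s^j}{j!}F_j(x)[v]+\sum_{1\le j<\ell}\int_0^s\frac{(s-t)^j}{j!}(\Gamma\cdot F_j)(x+tv)[v]\,dt+O(s^\beta).$$

Choose $\varrho_i\in C_c^\infty(1/2,1)$ with $\int\varrho_i(s)s^j\,ds=j!\,1_{i=j}$ for $j\le\ell$. Integrating against $h^{-1-i}\varrho_i(s/h)\,ds$ isolates $F_i(x)[v]$. The term $(\Gamma\cdot F_j)(x+tv)[v]$ receives the weight

$$\int_t^hh^{-1-i}\varrho_i(s/h)\frac{(s-t)^j}{j!}\,ds.$$

This weight is $O(h^{j-i})$, and it is zero if $t<h/2$ and $j<i$.

Finally, a symmetric form is recovered from its diagonal by integration over the unit sphere against a fixed tensor-valued polynomial. Doing so and passing to polar coordinates gives the kernels. ∎

### A.5 Isolating the sliding term

Let $b=\nabla^2\hat\Phi(0)$ be the second fundamental form of the pilot at the origin. For $a\in\mathbb R^d$, define the symmetric matrix field

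$$\mathcal Ju(x)(v,w)=\langle\partial_au(x),b(v,w)\rangle+\langle b(a,x),\nabla^2u(x)(v,w)\rangle.\tag{6}$$

**Proposition 1.** *There is a bounded vector $a$, computed from the first two blocks, with the following property. For any $h$-atom $\omega$ and any symmetric-matrix-valued $L$-atoms $\omega_L$, the quantity*

$$\Xi=\int f\,d\omega+\sum_{L\in\mathbb L}L^2\int(\nabla^2f-\mathcal Ju):d\omega_L$$

*is estimable at rate $n^{-r}$.*

*Proof.* **Step 1: linearisation.** For a graph, $\Gamma=H(\nabla\Phi)\nabla^2\Phi$, where $H(E)=(\mathrm{Id}+E^\top E)^{-1}E^\top$. Define $\hat\Gamma$ in the same way from $\hat\Phi$, and set

$$\mathcal Lu=H'(\nabla\hat\Phi)[\nabla u]\,\nabla^2\hat\Phi+H(\nabla\hat\Phi)\nabla^2u.$$

The coefficient of $\nabla u$ is $O(1)$, and that of $\nabla^2u$ is $O(|x|)$. By Lemma 1, on $B(0,Ch)$,

$$\sup|\mathcal Lu|\preceq h\varepsilon^{\alpha-2}\log^Cn,\qquad\sup|\Gamma-\hat\Gamma-\mathcal Lu|\preceq\varepsilon^{2\alpha-3}\log^Cn.\tag{7}$$

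Lemma 3 gives $\|\mathcal S_\Upsilon G\|\lesssim h\sup|\Upsilon|\max_{j\ge1}h^j\sup|G_j|$. Put $\mathcal R=\sum_{i=0}^\ell\mathcal S_{\hat\Gamma}^i$. Iterating the equation of Lemma 3, we obtain

$$\|F-\mathcal R\mathcal Kf-\mathcal R\mathcal S_{\Gamma-\hat\Gamma}F\|\lesssim h^\beta+h^{\ell+1}\lesssim h^\beta.\tag{8}$$

**Step 2: a pilot for $F$.** Apply $\mathcal R\mathcal K$ to the measure $n^{-1}\sum\delta_Y/\hat J(Y)$ built on the second block, and call the result $\hat F$. Its conditional mean is $\mathcal R\mathcal K(fJ/\hat J)$. Its deviation in the norm $\|\cdot\|$ is $\preceq(nh^d)^{-1/2}$, by Bernstein's inequality and the Sobolev embedding at scale $h$, applied to the smooth kernels $K_i$.

Using $|J-\hat J|\lesssim|\nabla u|$, (7), (8) and $h^2\le\varepsilon$, we get

$$\|\hat F-F\|\preceq n^{-r}+\varepsilon^{\alpha-1}\log^Cn.\tag{9}$$

Project each $\hat F_i(x)$ onto a fixed ball known to contain $F_i(x)$, and set $a=\hat F_1(0)$. Then project $\hat F_1(x)$ onto the closed ball $B(a,C|x|)$. Since $F_1$ is Lipschitz, (9) still holds.

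**Step 3: decomposition.** Define

$$\Lambda G=\int G_0\,d\omega+\sum_LL^2\int(G_2+\hat\Gamma\cdot G_1):d\omega_L,$$

so that $|\Lambda G|\lesssim\|G\|$. By (5),

$$\Xi=\Lambda F+\sum_LL^2\int\big((\Gamma-\hat\Gamma)\cdot F_1-\mathcal Ju\big):d\omega_L.$$

Insert (8), and make two replacements in the terms that contain $\Gamma-\hat\Gamma$.

- Replacing $\Gamma-\hat\Gamma$ by $\mathcal Lu$ costs $h^2\varepsilon^{2\alpha-3}\log^Cn$.
- Replacing $F$ by $\hat F$ then costs $h\sup|\mathcal Lu|\,\|\hat F-F\|\preceq\varepsilon^{\alpha-1}(n^{-r}+\varepsilon^{\alpha-1})\log^Cn$.

By (2), it follows that $\Xi-\Xi_1-\Xi_2-\Xi_3\preceq n^{-r}$, where

$$\Xi_1=\Lambda\mathcal R\mathcal Kf,\qquad\Xi_2=\Lambda\mathcal R\mathcal S_{\mathcal Lu}\hat F,\qquad\Xi_3=\sum_LL^2\int(\mathcal Lu\cdot\hat F_1-\mathcal Ju):d\omega_L.$$

**Step 4: the term $\Xi_1$.** We have $\Xi_1=\int wf$, where $w(y)=\Lambda\mathcal R\mathcal K\delta_y$ is known. It is supported in $B(0,Ch)$ and satisfies $|w|+h|\nabla w|\lesssim h^{-d}$.

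Expand $1/J=1/\hat J+W:\nabla u+O(|\nabla u|^2)$. The field $W$ is known, with $|W|\lesssim|x|$ and $|\nabla W|\lesssim1$. Since $f=\pi/J$, the bound (3) and an integration by parts give

$$\Xi_1-\int\frac{w\pi}{\hat J}+\int u\cdot\operatorname{div}(w\hat\pi W)\preceq h\varepsilon^{\alpha+3/2}+\varepsilon^{2\alpha-2}\log^Cn\lesssim n^{-r}.$$

An empirical mean over the third block estimates the first integral at rate $(nh^d)^{-1/2}$. Since $\sup|\operatorname{div}(w\hat\pi W)|\preceq h^{-d}$, the second is estimable at rate $n^{-r}$ by (3) and (4).

**Step 5: the terms $\Xi_2$ and $\Xi_3$.** We claim that

$$\Xi_2+\Xi_3=\sum_{j=1}^2\Big(h^{j+1}\int\nabla^ju\,d\omega^j+\sum_LL^{j+2}\int\nabla^ju\,d\omega_L^j\Big)\tag{10}$$

for some $h$-atoms $\omega^j$ and $L$-atoms $\omega_L^j$.

For $\Xi_3$, use the expansions

$$\hat F_1=a+O(|x|),\qquad\nabla\hat\Phi=b(x,\cdot)+O(|x|^2),\qquad\nabla^2\hat\Phi=b+O(|x|),$$

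together with $H(E)=E^\top+O(|E|^3)$ and its differentiated form. They show that the coefficient of $\nabla^ju$ in $\mathcal Lu\cdot\hat F_1-\mathcal Ju$ is $O(|x|^j)$. This is the required form.

For $\Xi_2$, introduce

$$I(y)=|y|^{1-d}1_{|y|\le Ch},\qquad\chi_L=L^{-d}1_{B(0,CL)},\qquad N_0=hI,\qquad N_i=I+h^{2-i}\chi_h\quad(i\ge1).$$

Lemma 3 gives $|S_{ij}|\lesssim N_i$. We also have $|S_{ij}|*N_j\lesssim N_i$, after enlarging $C$. For $j\ge i$, this follows from $I*I\lesssim hI$ and $\|S_{ij}\|_1\lesssim h^{j-i+1}$. For $j<i$, it follows from $|S_{ij}|\lesssim h^{j-i+1}\chi_h$ and $\|N_j\|_1\lesssim h^{2-j}$.

As $\hat F$ is bounded, we deduce $|(\mathcal R\mathcal S_\Upsilon\hat F)_i|\lesssim N_i*|\Upsilon|$. Thus $\Xi_2$ is the integral of $\mathcal Lu$ against a known measure dominated by a multiple of

$$hI*|\omega|+\sum_LL^2\chi_h*|\omega_L|+\sum_LL^2I*|\omega_L|.$$

The first two terms are $h^2$ times an $h$-atom. For the third, we have $I\lesssim\sum_{L'\in\mathbb L}L'\chi_{L'}$, and $\chi_{L'}*|\omega_L|$ is an $(L\vee L')$-atom. Since $\sum_{L\vee L'=L''}L^2L'\lesssim L''^3$, the third term is dominated by a sum over $L$ of $L^3$ times an $L$-atom. The sizes of the coefficients of $\mathcal L$ now give (10).

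By Lemma 2, the quantity (10) is estimable at rate

$$\varepsilon^{\alpha+1}(\varepsilon/h)^{\gamma-3}\log^\alpha n+h^3\varepsilon^{\alpha+1/2}+\varepsilon^{\alpha+2}\Big(1+\sum_{L>\varepsilon}\lambda_L^\alpha(L/\varepsilon)^{4-\gamma}\Big).$$

This is $O(n^{-r})$ by (2). ∎

To apply the proposition, let $V\subset\mathbb R^d$ be a subspace of dimension at least $k$. Let $\nu\in C_c^\infty(V)$ have integral one, and put $\nu_L=L^{-\dim V}\nu(\cdot/L)$. Suppose that

$$\nu_{1/2}-\nu=\operatorname{div}\operatorname{div}T$$

for a smooth, compactly supported field $T$ of symmetric tensors on $V$. With $T_L=L^{2-\dim V}T(\cdot/L)$, telescoping gives

$$f(0)=\int_Vf\nu_h+\sum_L\int_VT_L:\nabla^2f.$$

Hence, by Proposition 1,

$$f(0)-\sum_{L\in\mathbb L}\int_VT_L:\mathcal Ju\quad\text{is estimable at rate }n^{-r}.\tag{11}$$

### A.6 Proof of Theorem 1

Take $k=d-2q-1$. We choose $V$ and $T$ so that the sum in (11) vanishes.

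Let $E$ be a real subspace of dimension at least $q+2$. The $q+1$ homogeneous quadratic equations $b(z,z)=0$ and $z\cdot z=0$ have a nonzero solution $z=v+\mathrm iw$ in the complexification of $E$. After scaling, $v$ and $w$ are orthonormal, $b(v,v)=b(w,w)$ and $b(v,w)=0$. So on the plane they span, $b$ is a vector multiple of the scalar product.

Start from $E=\{x:b(a,x)=0\}$, which has dimension at least $d-q$, and repeat the argument in successive orthogonal complements. We obtain an orthogonal sum $V=V_1\oplus\dots\oplus V_m$ of such planes, with $\dim V\ge d-2q-1$ and $b(a,\cdot)=0$ on $V$.

Choose a radial $\nu^\circ\in C_c^\infty(\mathbb R^2)$ with $\int\nu^\circ=1$ and $\int|x|^2\nu^\circ=0$. A radial test function with zero integral is the Laplacian of a radial test function. The moment condition lets us use this fact twice, so that $\nu^\circ_{1/2}-\nu^\circ=\Delta^2\varsigma$ with $\varsigma\in C_c^\infty(\mathbb R^2)$. The field

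$$T^\circ=2\nabla^2\varsigma-(\Delta\varsigma)\,\mathrm{Id}$$

is traceless and satisfies $\operatorname{div}\operatorname{div}T^\circ=\nu^\circ_{1/2}-\nu^\circ$.

Let $\nu=(\nu^\circ)^{\otimes m}$. Rescaling one factor at a time gives $\nu_{1/2}-\nu=\operatorname{div}\operatorname{div}T$, where each $T(x)$ is a sum of traceless tensors on the planes $V_l$. Hence $T:b=0$, which removes the first term of (6). The second term vanishes on $V$. Thus (11) says that $f(0)$ is estimable at rate $n^{-r}$. ∎

### A.7 Proof of Theorem 2

Take $k=d$. Then $\gamma>d/4\ge3+d/12$, so $\gamma>5$ and (H2) holds. Take $V=\mathbb R^d$, a radial $\nu$, and $T=\varsigma\,\mathrm{Id}$ with $\Delta\varsigma=\nu_{1/2}-\nu$.

The formal adjoint of (6) is

$$\mathcal J^*T=2b(a,\operatorname{div}T)-\partial_a(T:b)+b(a,x)\operatorname{div}\operatorname{div}T.$$

Writing $\psi=\mathcal J^*T$, we have $\int T_L:\mathcal Ju=\int u\cdot L^{1-d}\psi(\cdot/L)$. The next lemma is the only place where $D<2d$ is used.

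**Lemma 4.** *Let $q<d$ and $0<t<1/2$. There is a smooth symmetric field $T'$ with $\operatorname{div}\operatorname{div}T'=0$ and*

$$\|\psi-\mathcal J^*T'\|_2+\|\psi-\mathcal J^*T'\|_\infty\lesssim t.$$

*Its supremum norm and the radius of its support are $O(t^{-C})$. The constants are uniform over bounded $a$ and $b$.*

*Proof.* The operator $\mathcal J^*$ is bilinear in $(a,b)$, and $b$ is a bounded $q\times q$ matrix times a family of $q$ orthonormal quadratic forms. So we may assume that $|a|=1$ and that the components of $b$ are orthonormal. These pairs $(a,b)$ form a compact set. Let $\mathcal W$ be the span of the components of $b$.

For any symmetric field $N$, the field $T'=\Delta^2N-\nabla^2\operatorname{div}\operatorname{div}N$ satisfies $\operatorname{div}\operatorname{div}T'=0$. Moreover $\mathcal J^*T'=\mathcal A(\partial)N$, where $\mathcal A$ is a matrix of homogeneous polynomials of degree five.

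Suppose that $a\cdot\xi\ne0$ and that $\mathcal A(\xi)$ is not onto $\mathbb R^q$. The symbol of $N\mapsto T'$ has range $(\xi\otimes\xi)^\perp$. So there is $Q\in\mathcal W\setminus\{0\}$ such that

$$\xi\otimes Qa+Qa\otimes\xi-(a\cdot\xi)Q\in\mathbb R\,\xi\otimes\xi.$$

It follows that the linear form $\xi$ divides the quadratic form $Q$.

A nonzero quadratic form has at most two linear factors up to scaling, and the unit sphere of $\mathcal W$ has dimension $q-1$. These vectors $\xi$ therefore lie in a semialgebraic set of dimension at most $q<d$. Hence the homogeneous polynomial $\wp=\det(\mathcal A\mathcal A^\top)$ is not zero. By compactness, its largest coefficient is bounded below.

For an $\mathbb R^q$-valued test function $z$, the choice

$$N=\big(\mathcal A^\top\operatorname{adj}(\mathcal A\mathcal A^\top)\big)(\partial)\,z$$

gives $\mathcal J^*T'=\wp(\partial)z$. It remains to solve $\wp(\partial)z=\psi$ approximately.

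The symbol $\wp(\mathrm i\xi)=\pm\wp(\xi)$ is real. For $0<s<1$, define $z_0$ through its Fourier transform,

$$\mathcal Fz_0=\frac{\wp(\mathrm i\xi)}{\wp(\xi)^2+s^2}\,\mathcal F\psi.$$

The residual $\psi-\wp(\partial)z_0$ has Fourier transform $s^2(\wp^2+s^2)^{-1}\mathcal F\psi$. The Remez inequality [Brudnyi and Ganzburg, 1973] gives

$$\big|\{|\xi|\le R:|\wp(\xi)|\le\sqrt s\}\big|\lesssim R^ds^c\qquad(R\ge1).$$

Since $\mathcal F\psi$ decays rapidly, the transform of the residual is $O(s^{c'})$ in $L^1\cap L^2$. So the residual is $O(s^{c'})$ in $L^\infty\cap L^2$.

Each Schwartz seminorm of $z_0$ is at most a power of $1/s$. Cutting $z_0$ off smoothly at radius $R$ therefore adds an error $O(s^{-C}/R)$. Taking $s$ and $1/R$ to be suitable powers of $t$ concludes the proof. ∎

Let $t=n^{-c}$ with $c$ small, and let $m=t^{-1/d}$. We estimate the terms $\int T_L:\mathcal Ju$ of (11) in three ranges.

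*Scales $L<\varepsilon/m$.* We use the estimate zero. By Lemma 1, the total error is $\preceq\sum L^2\varepsilon^{\alpha-1}\lesssim\varepsilon^{\alpha+1}/m^2$.

*Scales $L\ge m\varepsilon$.* We apply $\mathbb I_n$ to $L^{1-d}\psi(\cdot/L)$. By (3) and (4), the total error is

$$\preceq\sum_{L\geq m\varepsilon}\big(\varepsilon^{\alpha+1}\lambda_L^\alpha(\varepsilon/L)^{d/2-1}+L\varepsilon^{\alpha+5/2}\big)\lesssim\varepsilon^{\alpha+1}/m+n^{-r}.$$

*Scales $\varepsilon/m\le L<m\varepsilon$.* Since $\int T'_L:\nabla^2f=0$,

$$\int T_L:\mathcal Ju=\int u\cdot L^{1-d}(\psi-\mathcal J^*T')(\cdot/L)-\int T'_L:(\nabla^2f-\mathcal Ju).$$

For $c$ small, $T'_L$ is supported in $B(0,h)$. It is then $t^{-C}L'^2$ times an $L'$-atom, for some $L'\in\mathbb L$. By Proposition 1, the last integral is estimable at rate $t^{-C}n^{-r}$. By (3) and (4), the first integral on the right is estimable at rate

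$$tm^{d-1}\varepsilon^{\alpha+1}\log^\alpha n+t^{-C}\varepsilon^{\alpha+5/2}.$$

There are $O(\log n)$ scales in this last range. Altogether, $f(0)$ is estimable at rate

$$\big(t^{1/d}\varepsilon^{\alpha+1}+t^{-C}n^{-r}\big)\log^Cn.$$

Since $r>(\alpha+1)/d$, a small enough $c$ proves the first claim.

For arbitrary $D$, take $m=1$. The third range is then empty, Lemma 4 is not needed, and the rate is $\varepsilon^{\alpha+1}+n^{-r}$. ∎

## Appendix B. Proof of Theorem 3

**Step 1: an identity.** For small $s\in\mathbb R$ and $Y\in\mathbb R^j$, put

$$Z=e^{\mathrm is}(\sin s,Y)\in\mathbb C^{1+j},\qquad\kappa=\frac{|Z|^2}{\cos2s},\qquad K=\mathrm iZ-\kappa e_1.$$

For the real scalar product, $\langle\mathrm iZ,dZ\rangle=|Z|^2ds$ and $\langle e_1,dZ\rangle=\cos2s\,ds$. Hence

$$\langle K,dZ\rangle=0,\qquad|K|^2=|Z|^2+2\kappa\sin^2s+\kappa^2=\kappa+\kappa^2.$$

Let $\theta$ be a smooth real function that vanishes for large arguments. Set

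$$\zeta(\kappa)=\int_\kappa^\infty t\,\theta'(t)e^{\mathrm i\theta(t)}dt,\qquad Z_\theta=e^{\mathrm i\theta(\kappa)}Z+\zeta(\kappa)e_1.$$

Then $dZ_\theta=e^{\mathrm i\theta}(dZ+\theta'K\,d\kappa)$, and so

$$|dZ_\theta|^2=|dZ|^2+(\kappa+\kappa^2)\theta'(\kappa)^2d\kappa^2.\tag{12}$$

Suppose that $(\kappa+\kappa^2)\theta'^2<1$. Define $w_\theta$ by $w_\theta'=(1-(\kappa+\kappa^2)\theta'^2)^{1/2}$ and $w_\theta(\kappa)=\kappa$ for large $\kappa$. By (12), the maps $(Z_\theta,w_\theta(\kappa))$ and $(Z,\kappa)$ induce exactly the same metric.

**Step 2: three patches.** For $(s,y)$ near the origin of $\mathbb R\times\mathbb R^{d-1}$, consider the following embeddings $\iota$. In case 2, we split $y=(y',y'')$ with $y'\in\mathbb R^l$ and $0\le l\le d-2$.

| Case | $Y$ | $\iota$ | $D$ | $\kappa_0$ | $\mathsf a$ | $v$ |
|---|---|---|---|---|---|---|
| 1 | $1+\lvert y\rvert^2$ | $(Z,\kappa,y)$ | $d+4$ | $1$ | $\delta^\alpha$ | $d$ |
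| 2 | $(y',\lvert y''\rvert^2)$ | $(Z,\kappa,y'')$ | $d+l+4$ | $0$ | $\delta^{\alpha-1}$ | $(D-3)/2$ |
| 3 | $y$ | $(Z,\kappa)$ | $2d+1$ | $0$ | $\delta^{\alpha-1}$ | $d$ |

In each case $\kappa$ has a strict minimum $\kappa_0$ at the origin. In case 1 we have $\kappa-1\asymp s^2+|y|^2$, and in the other cases $\kappa\asymp s^2+|Y|^2$. So the set $U_\delta=\{\kappa\le\kappa_0+\delta^2\}$ has volume of order $\delta^v$.

Extend a small piece of the patch to a fixed compact connected submanifold $M_0$. To do so, write it as a graph over its tangent plane, cut the graph off, and insert it in a flat face of a smooth sphere. Larger ambient dimensions are obtained by adding zero coordinates. Fix a smooth positive density $f_0$ on $M_0$ with $\partial_sf_0(0)\ne0$.

**Step 3: the deformation.** Let $\chi_1\in C_c^\infty(1/2,1)$ have integral one. Let $\chi_0\ge0$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define a small function $\theta$ by

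$$\sin\theta(\kappa)=\mathsf a\,(\chi_1-\mu\chi_0)\Big(\frac{\kappa-\kappa_0}{\delta^2}\Big),\qquad\mu=\frac{\delta^2}{1+\kappa_0+\delta^2\int_0^\infty\chi_0}.$$

This choice of $\mu$ gives

$$(1+\kappa_0)\sin\theta(\kappa_0)+\int_{\kappa_0}^\infty\sin\theta=0.\tag{13}$$

Let $\iota_\pm:M_0\to\mathbb R^D$ be obtained by replacing $(Z,\kappa)$ with $(Z_{\pm\theta},w_\theta(\kappa))$. Both maps are isometric, and both equal the inclusion outside $U_\delta$.

On $U_\delta$, each differentiation of a smooth function of $(\kappa-\kappa_0)/\delta^2$ costs a factor $O(1/\delta)$. Furthermore,

$$\theta=O(\mathsf a),\qquad\zeta=O((\kappa_0+\delta^2)\mathsf a),\qquad w_\theta-\kappa=O(\delta^{2\alpha-2}),$$

and $Z=O(\delta)$ when $\kappa_0=0$. Thus $\nabla^i(\iota_\pm-\iota)=O(\delta^{\alpha-i})$ for every $i$.

Since $\alpha>2$, the maps $\iota_\pm$ converge to the inclusion in $C^2$. For small $\delta$, their images $M_\pm$ are therefore embedded, with reach bounded below. Their exponential maps are those of $M_0$ composed with $\iota_\pm$. So $|M_\pm|_\alpha\lesssim1$, and the transported densities have the same Hölder coefficient as $f_0$.

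**Step 4: a common point.** Put $\eta=-\theta(\kappa_0)$, which is of order $\mathsf a\delta^2$. At the points $(s,y)=(\pm\eta,0)$ we have $\kappa\le\kappa_0+\delta^2/2$, where $\theta$ and $\zeta$ are constant. An integration by parts and (13) give

$$\operatorname{Re}\zeta(\kappa_0)=-\kappa_0\sin\theta(\kappa_0)-\int_{\kappa_0}^\infty\sin\theta=-\sin\eta.$$

Changing $\theta$ to $-\theta$ changes $\zeta$ to $-\bar\zeta$. Therefore

$$Z_\theta(\eta,0)=\big(\mathrm i\operatorname{Im}\zeta(\kappa_0),\,Y(0)\big)=Z_{-\theta}(-\eta,0).$$

The other coordinates are even in $s$, so $\iota_+(\eta,0)=\iota_-(-\eta,0)$. Translate both manifolds so that this point is $x_0$.

**Step 5: the two hypotheses.** Let $P_\pm$ be the images under $\iota_\pm$ of the law with density $f_0$. A large fixed dilation about $x_0$ enforces the constraints given by $\tau,A,B$ and $f_{\max}$. Both laws then belong to the model when $f_{\min}$ is small. Their densities at $x_0$ differ by a constant times

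$$|f_0(\eta,0)-f_0(-\eta,0)|\asymp\mathsf a\delta^2.$$

Choose $\delta=cn^{-1/v}$, so that $U_\delta$ has mass at most $1/(2n)$. Then the total variation distance between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ is at most $1/2$. Le Cam's inequality gives $R_n(D)\gtrsim\mathsf a\delta^2$, which is the stated bound in each of the three cases.

**Step 6: the case $D=2d$.** In case 3, drop the last coordinate, so that $\iota=Z$ and $\iota_\pm=Z_{\pm\theta}$. By (12), the two maps $\iota_\pm$ induce the same metric. Its difference with the metric of $M_0$ has $i$-th derivatives $O(\delta^{2\alpha-2-i})$.

The Christoffel symbols are thus bounded in the Hölder class of order $2\alpha-3$. By the regularity of flows with respect to initial data, so are the exponential maps. If $\alpha\vee\beta\le2\alpha-3$, then $|M_\pm|_\alpha$ and $|f_0|_\beta$ remain bounded. Normalise $f_0$ for the common metric, and conclude as in Steps 4 and 5. ∎

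## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*, 47.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, no. 4.

Berenfeld, C. (2020). Density estimation on manifolds. Talk on joint work with M. Hoffmann, Meeting in Mathematical Statistics.

Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Stat.*, 15. (The parameter $\alpha$ there is our $\alpha-1$.)

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7.

Dajczer, M. and Rodríguez, L. (1990). Infinitesimal rigidity of Euclidean submanifolds. *Ann. Inst. Fourier*, 40.

Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 183.

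Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Minimax manifold estimation. *J. Mach. Learn. Res.*, 13.

Krieg, D. and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63.

Otsuki, T. (1953). On the existence of solutions of a system of quadratic equations and its geometrical application. *Proc. Japan Acad.*, 29.

Spivak, M. (1979). *A Comprehensive Introduction to Differential Geometry*, vol. V. Publish or Perish.

Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 51.

Venkataramani, S. C., Witten, T. A., Kramer, E. M. and Geroch, R. P. (2000). Limitations on the smooth confinement of an unstretchable manifold. *J. Math. Phys.*, 41.
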